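# FROM BATCH TO ONLINE AGNOSTIC LEARNING WITH NO LOSS IN THE APPROXIMATION RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient agnostic learners for neurons and halfspaces tolerate arbitrary labels, but they require the labeling rule to stay fixed. We show how to remove this requirement from any such learner. Suppose a batch algorithm attains bounded squared loss, or binary classification error, $\alpha\,\mathrm{OPT}+\varepsilon$ under an input distribution $\mu$. We convert it into an online algorithm with cumulative loss $\alpha\,\mathrm{OPT}_T+O(\varepsilon T)$ when inputs come from $\mu$ and an adaptive adversary chooses every label. The reduction is black-box, has polynomial overhead, preserves properness, and does not know $\mu$. A second reduction, valid for every bounded loss, also lets the adversary choose input distributions of bounded density, given a batch learner for such distributions. In both models, online and batch agnostic learning are therefore polynomial-time equivalent at every approximation ratio. Earlier general reductions for these models need exact empirical risk minimization, which is intractable even for one neuron. As an application, we obtain a proper online polynomial-time approximation scheme for arbitrarily biased ReLUs under Gaussian inputs.

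## 1 INTRODUCTION

A single rectified linear unit (ReLU) is the standard test case for efficient learning with a misspecified model. Under Gaussian inputs, a series of works has brought the loss ever closer to that of the best ReLU (Diakonikolas et al., 2020; Guo & Vijayaraghavan, 2025). Most recently, Anonymous (2027) gave a proper polynomial-time approximation scheme (PTAS) for arbitrary bias. Halfspaces have a parallel theory (Awasthi et al., 2017).

These results are often said to tolerate adversarial label noise. Their adversary, however, commits to one labeling rule before learning starts. It cannot change the rule over time or attack the predictor in use. We ask whether this commitment is needed for efficient learning.

Formally, let $\mathcal F$ be a class of predictors, and let $\ell_h(x,y)$ be the loss of $h$ on an example. In round $t$, the learner selects a *mixture* $\rho_t$, meaning a finite distribution over hypotheses, and privately draws $h_t\sim\rho_t$. An input $x_t$ arrives. An adversary who sees the history, $x_t$, and $\rho_t$ then chooses $y_t$. With $z_t=(x_t,y_t)$, our goal is

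$$\sum_{t=1}^T\ell_{h_t}(z_t)\le\alpha\,\mathrm{OPT}_T+12\varepsilon T,\qquad \mathrm{OPT}_T=\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_f(z_t).\tag{1}$$

The learner is *proper* if every $h_t$ belongs to $\mathcal F$. The inputs are either independent draws from a distribution $\mu$, or *$\sigma$-smoothed*. In the second case the adversary adaptively chooses the law of $x_t$, which must be *$\sigma$-smooth*: its density with respect to $\mu$ is at most $1/\sigma$.

Using a batch learner here raises two difficulties. It is only approximate, so it may return an unrelated hypothesis each time it is retrained. The usual stability arguments then fail. It is also distribution-specific, so reweighting the data to repair a mistake can void its guarantee.

Existing reductions avoid both difficulties by assuming an oracle for exact empirical risk minimization (ERM) (Block et al., 2022; Haghtalab et al., 2022; Wu et al., 2024). For a ReLU or a halfspace, subexponential hardness of LWE excludes an efficient oracle of this kind even on Gaussian inputs (Diakonikolas et al., 2023). What is missing is a reduction that works with *the approximate, distribution-specific learners that actually exist*.

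### 1.1 Our Results

We give such a reduction in both input models. Write $R_D(h)=\mathbb E_D\ell_h$. An *$(\alpha,\varepsilon)$-learner for $\mu$*, with $\alpha\ge1$, receives $m$ independent examples from any distribution $D$ with input marginal $\mu$. With probability at least $2/3$, it returns $h$ with

$$R_D(h)\le\alpha\inf_{f\in\mathcal F}R_D(f)+\varepsilon.$$

Labels lie in a finite set $\mathcal Y$; real labels can be rounded. Let $v$ bound the pseudo-dimension of $\{\ell_f:f\in\mathcal F\}$.

**Theorem 1.1** (Independent inputs)**.** *Let labels and predictions lie in $[0,1]$, with squared loss. Suppose an $(\alpha,\varepsilon)$-learner for $\mu$ is given and the inputs are independent draws from $\mu$. For every*

$$T\ge\mathrm{poly}\big(m,v,\alpha,1/\varepsilon,\log|\mathcal Y|,\log(1/\delta)\big),$$

*Algorithm 1 attains (1) with probability at least $1-\delta$. It uses $\mathrm{poly}(T)$ arithmetic operations, learner calls, and hypothesis evaluations. It does not know $\mu$, and it is proper if the batch learner is. The labels may even depend on future inputs.*

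Binary classification is the case of Boolean labels and hypotheses. The next result gives the adversary partial control of the inputs and allows any loss.

**Theorem 1.2** (Smoothed inputs)**.** *Let the loss take values in $[0,1]$, and put $\sigma'=c\sigma^2\varepsilon^3/|\mathcal Y|$ for a small absolute constant $c$. Suppose one algorithm is an $(\alpha,\varepsilon)$-learner for every $\sigma'$-smooth marginal. For $\sigma$-smoothed inputs and every*

$$T\ge\mathrm{poly}\big(m,v,\alpha,1/\varepsilon,1/\sigma,|\mathcal Y|,\log(1/\delta)\big),$$

*Algorithm 2 attains (1) with probability at least $1-\delta$. Its cost is as in Theorem 1.1. It neither knows nor samples $\mu$, and it is proper if the batch learner is.*

The converses follow from the standard online-to-batch conversion (Cesa-Bianchi et al., 2004). Thus, for polynomially bounded $v$, **the approximation ratios achievable in polynomial time are the same online and in batch**. In the smoothed model, polynomial time includes polynomial dependence on $1/\sigma$ and $|\mathcal Y|$. Since ERM is a $(1,\varepsilon)$-learner for every marginal, Theorem 1.2 also gives a proper, oracle-efficient agnostic learner for an unknown base measure.

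Combining Theorem 1.1 with the batch PTAS of Anonymous (2027) answers our question for ReLUs.

**Theorem 1.3** (Proper online PTAS)**.** *Let $\mathcal F=\{(w^Tx+b)_+:\|w\|\le W,\ b\in\mathbb R\}$, with squared loss. Let the inputs be independent $\mathcal N(0,I_d)$ vectors, and let an adaptive adversary choose labels in $[-1,1]$. For each fixed $\eta\in(0,1]$ and every $T\ge\mathrm{poly}_\eta(d,W,1/\varepsilon,\log(1/\delta))$, a proper algorithm of cost $\mathrm{poly}_\eta(T)$ attains, with probability at least $1-\delta$,*

$$\sum_{t=1}^T(y_t-h_t(x_t))^2\le(1+\eta)\mathrm{OPT}_T+\varepsilon T.$$

Taking $\varepsilon$ as small as $T$ permits makes the additive term $\mathrm{poly}_\eta(d,W,\log(1/\delta))\,T^{1-c_\eta}$ for some $c_\eta>0$. The LWE barrier above excludes $\eta=0$. Appendix B gives the proof.

### 1.2 Main Ideas

Both reductions keep an account of the past. Each round starts with one unit of *balance*, and we record the loss suffered in it. Suppose that, on some weighted set of past rounds, the batch learner does no better than our recorded predictions. Its guarantee then certifies that those predictions were within a factor $\alpha$ of every comparator. We subtract the weights from the balances. No round is charged more than once in total, so the ratio stays $\alpha$. It remains to predict in a way that keeps the total balance small.

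For independent inputs, every training set must have marginal $\mu$. We group past rounds by the prediction made in them. Whenever we plan to make a prediction at $x$, we retire the same amount of old data having that prediction at $x$. This conserves the marginal exactly. An approachability argument, run separately at each $x$, finds mixtures whose training data are, on average, the data being retired.

For smoothed inputs, we use boosting. If no substantial part of the balance can be certified, some mixture improves the recorded loss on almost every outstanding round. We play that mixture. The outstanding losses at any one example then form a decreasing chain, which must be short. Smoothness converts short chains into a small total balance.

### 1.3 Related Work

Table 1 compares general reductions with the known obstructions.

Table 1: Reductions to online learning with adversarial labels.

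| Work | Inputs | Requirement or obstruction |
|---|---|---|
| *Reductions* | | |
| Kakade & Kalai (2005) | Known in advance | Exact, proper, distribution-free learner |
| Kakade et al. (2009) | Explicit linear losses | Approximation oracle; cost polynomial in their dimension |
| Wu et al. (2024) | Independent, unknown law | Exact ERM |
| Block et al. (2022); Haghtalab et al. (2022) | Smoothed | Exact ERM and samples from $\mu$ |
| **This work** | Independent or smoothed; unknown $\mu$ | Any batch learner for the relevant marginals; same ratio |
| *Barriers* | | |
| Blum (1994) | Worst case | No general reduction if one-way functions exist |
| Hazan & Koren (2016) | Worst case | An optimization oracle does not suffice |

**Online learning with stochastic inputs.** Lazaric & Munos (2009) study independent inputs with adversarial labels, and Haghtalab et al. (2021) study adaptive smoothed adversaries. For unknown $\mu$, Block et al. (2024) analyze ERM with well-specified labels, while Blanchard (2025) handles arbitrary labels using covers of the class. Where they apply, these works give better regret exponents than ours. The method of Kakade et al. (2009) preserves an approximation ratio, but a direct application here needs a coordinate for every example. For a single ReLU, Doron-Arad et al. (2026) treat realizable online regression. Batch approximation schemes under smooth marginals are studied by Diakonikolas et al. (2026).

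**Sources of the tools.** Lemma 3.1 is a form of the equivalence between adaptive and oblivious corruption of Blanc & Valiant (2025), combined with sample compression (Littlestone & Warmuth, 1986). Lemma 4.1 adapts response-based approachability (Bernstein & Shimkin, 2015). Grouping rounds by their forecasts comes from calibration (Foster & Vohra, 1998). Section 5 uses smooth boosting (Servedio, 2003) and the coupling of Haghtalab et al. (2021). The balance argument and the two replay schemes are, to our knowledge, new.

## 2 PRELIMINARIES

**Notation.** For a mixture $\rho$, write $\ell_\rho=\mathbb E_{h\sim\rho}\ell_h$. Fix a default hypothesis $h_0\in\mathcal F$. We assume $\varepsilon\le1/4$, since otherwise (1) is trivial. Given the history and $\rho_t$, the draw $h_t$ is independent of $z_t$. For $T$ as in our theorems, Azuma's inequality therefore gives

$$\sum_t\ell_{h_t}(z_t)\le\sum_t\ell_{\rho_t}(z_t)+\varepsilon T\tag{2}$$

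with probability at least $1-\delta/4$.

**Two standard facts.** Consider a closed convex set of diameter at most $D_0$, and adaptively chosen linear objectives of norm at most $G_0$. After $I$ steps, online gradient descent has average regret at most

$$D_0G_0/\sqrt I\tag{3}$$

(Zinkevich, 2003). Next, some $m'=\mathrm{poly}(v,\alpha/\varepsilon)$ has the following property for every distribution and every fixed $h$. With probability $0.99$, the empirical risks of $h$ and of all $f\in\mathcal F$ on $m'$ examples are accurate to $\varepsilon/(2\alpha)$ (Haussler, 1992).

**Resource conventions.** We count real arithmetic operations. The batch learner is clocked and returns a hypothesis on every input; a proper learner always returns a member of $\mathcal F$. Spaces are standard Borel, and the usual measurability conditions hold.

## 3 CALLING A BATCH LEARNER ON ADVERSARIAL DATA

The batch learner expects independent examples, which the online history does not provide. This section shows that subsampling repairs the problem.

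### 3.1 Worst-case Labels on a Random Sample

Let $\nu$ be a distribution on $\Omega$, and let $\mathcal L$ be a finite label set. For a test $\chi:(\Omega\times\mathcal L)^M\to[0,1]$, put $V(\chi)=\sup_D\mathbb E_{D^M}\chi$, where $D$ ranges over distributions with $\Omega$-marginal $\nu$. Given $\omega_1,\dots,\omega_N$, define $\widehat V(\chi)$ in the same way, except that $D$ now picks a uniform index $i$ and labels $\omega_i$ by an arbitrary distribution depending on $i$.

**Lemma 3.1.** *Let $\chi_{u,\kappa}$ be tests indexed by $u\in\Omega^k$ and by $\kappa$ in a finite set $\mathcal C$. Draw $\omega_1,\dots,\omega_N$ independently from $\nu$, where*

$$N\ge\mathrm{poly}\big(M,k,\log|\mathcal L|,\log|\mathcal C|,1/\tau,\log(1/\delta)\big).$$

*With probability at least $1-\delta$, we have $\widehat V(\chi_{u,\kappa})\le V(\chi_{u,\kappa})+\tau$ for every $\kappa$ and every $u$ made of sample points.*

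*Proof sketch.* Each label carries at most $\log|\mathcal L|$ units of information. After conditioning on a suitable number of random examples, the next $M$ are nearly independent, and their inputs are still nearly distributed as $\nu$. Concentration and a union bound handle the family. Appendix A.1 gives the full proof. □

### 3.2 Fitting Weighted Past Rounds

For weights $g_t\in[0,1]$ on past rounds, let $\widehat D_g$ select $z_t$ with probability proportional to $g_t$. The procedure $\mathrm{Fit}(g)$ runs the batch learner on $m$ fresh draws from $\widehat D_g$. It repeats this $\lceil\log_2(4Q/\delta)\rceil$ times and returns the output of least risk under $\widehat D_g$. Here $Q$ bounds the total number of calls to Fit and will not depend on $T$. If $g=0$, it returns $h_0$.

In both reductions, the rounds correspond to distinct members of an independent sample $\omega_1,\dots,\omega_N$. Each $\omega_i$ consists of an input from $\mu$ and an independent uniform tag from a finite set; $\nu$ denotes this law. Call a function on $\Omega$ *compressed* if a fixed rule builds it from the batch learner's outputs and at most $\mathrm{poly}(Q,\log(1/\delta))$ further bits.

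**Lemma 3.2** (Valid calls)**.** *Let $0<\pi,\tau<1$, and let $N$ exceed a fixed polynomial in $m,v,\alpha,Q,1/\varepsilon,1/\pi,1/\tau,\log|\mathcal Y|,\log(1/\delta)$. With probability at least $1-\delta/2$, every compressed function with values in $[0,1]$ has sample mean within $\tau$ of its $\nu$-mean, and every call $h=\mathrm{Fit}(g)$ of either type below satisfies*

$$\sum_tg_t\big(\ell_h(z_t)-\alpha\ell_f(z_t)-3\varepsilon\big)\le0\qquad\text{for all }f\in\mathcal F.\tag{4}$$

*(a) The learner works for $\mu$. The weights are the sample values of a compressed function $g$ that vanishes on sample points other than past rounds and has $\mathbb E_\nu[g\mid x]=2\pi$ for every $x$.*

*(b) The learner works for every $(\pi/4)$-smooth marginal, and $\sum_tg_t\ge\pi N$. The weights are otherwise arbitrary.*

Appendix A.2 proves this by applying Lemma 3.1 to a test that trains the learner and validates its output.

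## 4 REPLAY UNDER A FIXED MARGINAL

For squared loss, put $\varphi(p)=(1,p,p^2)$. Then

$$\ell_\rho(x,y)=\big\langle\mathbb E_{h\sim\rho}\varphi(h(x)),\,(y^2,-2y,1)\big\rangle.\tag{5}$$

Partition $[0,1]^2$ into $A=\lceil1/\varepsilon\rceil^2$ equal squares, indexed by $[A]$. The *cell of $\rho$ at $x$* is the square containing $(\mathbb E_\rho h(x),\mathbb E_\rho h(x)^2)$. If $\rho$ and $\rho'$ have the same cell at $x$, then

$$|\ell_\rho(x,y)-\ell_{\rho'}(x,y)|\le3\varepsilon\qquad\text{for every }y.\tag{6}$$

### 4.1 Matching Training Cells to Played Cells

We must choose which cells to train on before seeing which cell the resulting mixture occupies. The next lemma resolves this circularity at a single input.

Consider $S$ phases of $S$ steps each. In step $(s,i)$, a rule announces a distribution $q_{s,i}$ on $[A]$ and then receives a vector $\varphi_{s,i}\in[0,1]^3$. At the end of phase $s$, it receives a cell $a_s$. Write $\overline\varphi_s=S^{-1}\sum_i\varphi_{s,i}$.

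**Lemma 4.1** (Matching)**.** *A deterministic polynomial-time rule guarantees, for every received sequence and every $a\in[A]$,*

$$\Big\|\frac1S\sum_s\mathbf 1_{a_s=a}\,\overline\varphi_s-\frac1{S^2}\sum_{s,i}q_{s,i}(a)\,\varphi_{s,i}\Big\|\le\frac6{\sqrt S}.\tag{7}$$

*Proof.* Let $e_a$ be the $a$th basis vector, and define $A\times3$ matrices

$$\Delta_s=e_{a_s}\overline\varphi_s^{\,T}-\frac1S\sum_iq_{s,i}\varphi_{s,i}^T,\qquad\Lambda_s=\sum_{s'<s}\Delta_{s'}.$$

Both terms of $\Delta_s$ have nonnegative entries and Frobenius norm at most $\sqrt3$. Hence $\|\Delta_s\|_F^2\le6$.

During phase $s$, choose $q_{s,i}$ by online gradient ascent on the simplex, with gain vectors $\Lambda_s\varphi_{s,i}$. The simplex has diameter at most $\sqrt2$. Comparing with $e_{a_s}$ in (3) gives

$$\langle\Lambda_s,\Delta_s\rangle=\frac1S\sum_i(e_{a_s}-q_{s,i})^T\Lambda_s\varphi_{s,i}\le\sqrt{6/S}\,\|\Lambda_s\|_F.$$

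Let $\Gamma=\max_{s\le S+1}\|\Lambda_s\|_F$. Expanding $\|\Lambda_s+\Delta_s\|_F^2$ and summing gives $\Gamma^2\le2\sqrt{6S}\,\Gamma+6S$, so $\Gamma\le6\sqrt S$. The vector in (7) is row $a$ of $\Lambda_{S+1}/S$. □

### 4.2 A Balance That Conserves the Marginal

Set

$$K=\lceil A/\varepsilon\rceil,\qquad S=\lceil(18\alpha K/\varepsilon)^2\rceil.\tag{8}$$

Each round has a tag $(j,s)\in[K]\times[S]$, which specifies its block and the mixture played. The function $a_{j,s}(x)$ records a cell, and $\beta_k(x,j,s)$ records the balance before block $k$. These functions are stored through the hypotheses that define them and are evaluated only at observed inputs.

---

**Algorithm 1** Replay for independent inputs

**Require:** A batch learner; $T,\alpha,\varepsilon,\delta$.

1. Draw $T$ independent uniform tags and sort them by first coordinate. Give round $t$ the $t$th tag $(j_t,s_t)$. Block $j$ consists of the rounds with $j_t=j$.
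2. Play $h_0$ in blocks $j\le A$, and define $a_{j,s}(x)=j$ for these blocks. Set $\beta_{A+1}(x,j,s)=\mathbf 1_{j\le A}$.
3. For $k=A+1,\dots,K$, restart the rule of Lemma 4.1 at every $x$ and perform steps 4–7.
4. In step $(s,i)$ of the rule, let $q_{k,s,i}(x,\cdot)$ be its announcement at $x$. Define
$$g_{k,s,i}(x,j,s')=\beta_k(x,j,s')\,q_{k,s,i}\big(x,a_{j,s'}(x)\big)$$
for $j<k$, and zero otherwise. Compute $h_{k,s,i}=\mathrm{Fit}(g_{k,s,i})$ and pass $\varphi(h_{k,s,i}(x))$ to the rule.
5. At the end of phase $s$, let $\rho_{k,s}$ be uniform on $h_{k,s,1},\dots,h_{k,s,S}$. Let $a_{k,s}(x)$ be its cell at $x$, and pass this cell to the rule.
6. After all $S$ phases, play $\rho_{k,s_t}$ in each round $t$ of block $k$.
7. Put $p_k(x,a)=S^{-1}\sum_s\mathbf 1_{a_{k,s}(x)=a}$ and set
$$\beta_{k+1}(x,j,s)=\begin{cases}\big(1-p_k(x,a_{j,s}(x))\big)\beta_k(x,j,s),&j<k,\\ \mathbf 1_{j=k},&j\ge k.\end{cases}$$

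---

*Proof of Theorem 1.1.* Up to reordering, the triples $\omega_t=(x_t,j_t,s_t)$ are an independent sample of size $N=T$ from $\nu$. The algorithm makes at most $Q=KS^2$ calls to Fit. All the functions $g_{k,s,i}$ and $\beta_k$ are compressed.

**Conservation.** For every $x$, every $a$, and $A<k\le K+1$, we claim

$$\frac1S\sum_{j<k}\sum_s\beta_k(x,j,s)\,\mathbf 1_{a_{j,s}(x)=a}=1.\tag{9}$$

For $k=A+1$, only block $j=a$ contributes, and the claim holds. Step 7 multiplies the existing sum by $1-p_k(x,a)$, while the new block adds $p_k(x,a)$. This proves (9) by induction. Consequently,

$$\mathbb E_\nu[g_{k,s,i}\mid x]=\frac1K\sum_aq_{k,s,i}(x,a)=\frac1K,\qquad\mathbb E_\nu\beta_{K+1}=\frac AK\le\varepsilon.$$

Every call is therefore of type (a), with $\pi=1/(2K)$. Assume the conclusions of Lemma 3.2 with $\tau=\varepsilon$. Then the final balance $\sum_t\beta_{K+1}(\omega_t)$ is at most $2\varepsilon T$. The first $A$ blocks likewise contain at most $2\varepsilon T$ rounds.

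**Certification.** Fix $f\in\mathcal F$. Abbreviate

$$u_t=\alpha\ell_f(z_t)+3\varepsilon,\qquad a_t=a_{j_t,s_t}(x_t),\qquad\beta_{k,t}=\beta_k(\omega_t).$$

Let $c_t=\ell_{\rho_t}(z_t)$ be the recorded loss, except that $c_t=0$ in the first $A$ blocks. By (5), $\ell_h(z_t)-u_t=\langle\varphi(h(x_t)),\theta_t\rangle$, where $\theta_t=(y_t^2-u_t,-2y_t,1)$ has norm at most $3\alpha$. Averaging (4) over the $S^2$ calls made for block $k$ gives

$$\sum_{t:j_t<k}\beta_{k,t}\Big\langle\frac1{S^2}\sum_{s,i}q_{k,s,i}(x_t,a_t)\,\varphi(h_{k,s,i}(x_t)),\ \theta_t\Big\rangle\le0.$$

Apply (7) at each $x_t$ with $a=a_t$. We obtain

$$\sum_{t:j_t<k}\beta_{k,t}\,\frac1S\sum_s\mathbf 1_{a_{k,s}(x_t)=a_t}\big(\ell_{\rho_{k,s}}(z_t)-u_t\big)\le\frac{18\alpha T}{\sqrt S}\le\frac{\varepsilon T}K.$$

When the indicator is one, $\ell_{\rho_{k,s}}(z_t)\ge c_t-3\varepsilon$. This follows from (6), or from $c_t=0$ in the first $A$ blocks. Also $\beta_{k,t}\,p_k(x_t,a_t)=\beta_{k,t}-\beta_{k+1,t}$. Hence

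$$\sum_{t:j_t<k}(\beta_{k,t}-\beta_{k+1,t})(c_t-u_t-3\varepsilon)\le\varepsilon T/K.\tag{10}$$

**Summation.** Each balance starts at one. Summing (10) over $k$ gives

$$\sum_t(1-\beta_{K+1,t})(c_t-u_t-3\varepsilon)\le\varepsilon T.$$

Since $c_t\le1$ and $u_t\ge0$, it follows that

$$\sum_tc_t\le\sum_t(u_t+3\varepsilon)+\varepsilon T+\sum_t\beta_{K+1,t}\le\alpha\sum_t\ell_f(z_t)+9\varepsilon T.$$

This holds for all $f$ on the same event. The first $A$ blocks add at most $2\varepsilon T$, and (2) adds $\varepsilon T$, which proves (1). No step restricted how labels depend on inputs. Every played hypothesis is $h_0$ or an output of the batch learner, and (8) gives the cost bound. □

It matters that the training weights depend on the input. A valid approximate learner can keep a scheme that only reweights time at chance level for exponentially many blocks.

**Proposition 4.2** (Time weights do not suffice)**.** *For every $L\ge1$ and $K=2^L-1$, there are a distribution $\mu$ and Boolean functions $f,h_1,\dots,h_K,y_1,\dots,y_K$ with the following properties. On every mixture of the labelings $y_1,\dots,y_k$, the error of $h_k$ is twice that of $f$. On $y_k$, the error of every function of $h_1(x),\dots,h_{k-1}(x)$ exceeds twice that of $f$ by $1/(4L+2)$.*

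Appendix C gives the construction.

## 5 REPLAY UNDER SMOOTHED INPUTS

### 5.1 Certify or Improve

We now allow any loss in $[0,1]$. Set

$$K=\Big\lceil\frac{36|\mathcal Y|}{\sigma\varepsilon^2}\Big\rceil,\qquad\lambda=\frac{\varepsilon T}K,\qquad I=\Big\lceil\frac{2K}{\varepsilon^3}\Big\rceil.\tag{11}$$

Divide time into $K$ blocks whose lengths differ by at most one. One mixture $\rho^{(k)}$ is played throughout block $k$. A completed round $t$ of that block receives balance $\beta_t=1$ and recorded loss $c_t=\ell_{\rho^{(k)}}(z_t)$.

---

**Algorithm 2** Replay for smoothed inputs: choosing $\rho^{(k)}$

**Require:** A batch learner; the past examples, balances, and recorded losses.

1. If $\sum_t\beta_t<\lambda$, *write off* all balances by setting them to zero, and return $h_0$.
2. Start online gradient descent on $P=\{g:0\le g_t\le\beta_t,\ \sum_tg_t=\lambda\}$.
3. For $i=1,\dots,I$, let $g^i$ be its current point and compute $h^i=\mathrm{Fit}(g^i)$. If
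$$\sum_tg^i_t\big(c_t-\ell_{h^i}(z_t)\big)\le2\varepsilon\lambda,\tag{12}$$
*certify* $g^i$: replace $\beta$ by $\beta-g^i$ and go to step 1. Otherwise take a descent step with loss vector $(c_t-\ell_{h^i}(z_t))_t$.
4. Let $\rho$ be uniform on $h^1,\dots,h^I$. Write off the balance of every round with $\ell_\rho(z_t)\ge c_t-\varepsilon$. Return $\rho$.

---

**Lemma 5.1.** *Each execution of Algorithm 2 writes off less than $\lambda$ balance. Afterwards, every round with positive balance satisfies $\ell_{\rho^{(k)}}(z_t)<c_t-\varepsilon$. All $K$ executions together call Fit at most $(K+K/\varepsilon)I$ times.*

*Proof.* The second claim is immediate, and so is the first when step 1 returns. Suppose step 4 is reached. The set $P$ has diameter at most $\sqrt{2\lambda}$, and the loss vectors have norm at most $\sqrt T$. By (3) and (11), the average regret is at most $\sqrt{2\lambda T/I}\le\varepsilon\lambda$. Since (12) failed in all $I$ steps,

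$$\sum_tg_t\big(c_t-\ell_\rho(z_t)\big)>\varepsilon\lambda\qquad\text{for every }g\in P.$$

If the rounds written off had total balance at least $\lambda$, some $g\in P$ would be supported on them. That would contradict this inequality.

Each certification removes balance $\lambda$, so there are at most $T/\lambda=K/\varepsilon$ restarts overall. This proves the last claim. □

*Proof of Theorem 1.2.* **Coupling.** Draw $N=\lceil8T/\sigma\rceil\le9T/\sigma$ independent proposals $(x,j)$ from $\nu=\mu\times\mathrm{Unif}[K]$. Suppose the adversary chooses the law $\mu_t$ in a round of block $j$. Scan the unused proposals with tag $j$, accepting each with probability $\sigma\,(d\mu_t/d\mu)(x)$. Let $x_t$ be the first accepted input, using extra proposals if necessary. Then $x_t$ has the required law.

Each scan accepts with probability $\sigma$, conditionally on the past. Thus block $j$ needs extra proposals with probability at most

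$$\mathbb P\big(\mathrm{Bin}(N,\sigma/K)<\lceil T/K\rceil\big)\le e^{-T/K}.$$

With probability at least $1-\delta/4$, no block needs them.

Put $\pi=\sigma\varepsilon/(9K)\le\lambda/N$. For small $c$ we have $\sigma'\le\pi/4$, so every call is of type (b). Assume the conclusions of Lemma 3.2 with $\tau=\sigma\varepsilon/18$.

**The final balance.** Call $j$ a *record for $(x,y)$* if

$$\ell_{\rho^{(k)}}(x,y)<\ell_{\rho^{(j)}}(x,y)-\varepsilon\qquad\text{for all }j<k\le K.$$

The losses at successive records drop by more than $\varepsilon$, so each example has at most $2/\varepsilon$ records. Let $G$ contain the pairs $(x,j)$ for which $j$ is a record for $(x,y)$ for some $y$. Then

$$\nu(G)\le\frac{2|\mathcal Y|}{\varepsilon K}\le\frac{\sigma\varepsilon}{18}.$$

The indicator of $G$ is compressed. Hence at most $N\sigma\varepsilon/9\le\varepsilon T$ proposals lie in $G$. By Lemma 5.1, every round with positive final balance comes from such a proposal. The final balance is therefore at most $\varepsilon T$.

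**Summation.** By (4) and (12), every certified $g$ satisfies

$$\sum_tg_tc_t\le\sum_tg_t\big(\alpha\ell_f(z_t)+5\varepsilon\big)\qquad\text{for all }f\in\mathcal F.$$

The certified weights of any one round sum to at most one. The remaining weight is either written off, at most $K\lambda=\varepsilon T$ in total, or left in the final balance. Thus $\sum_tc_t\le\alpha\,\mathrm{OPT}_T+7\varepsilon T$, and (2) proves (1). Properness and the cost bound follow as before. □

### 5.2 Bandit Feedback

Because the loss is arbitrary, the reduction also covers adversarial contextual bandits. Let $\mathcal F$ consist of policies with $n$ actions. In round $t$, the adversary fixes costs $\gamma_t\in[0,1]^n$ after seeing the context, and the learner observes only the cost of its action.

**Corollary 5.2.** *Suppose the hypotheses of Theorem 1.2 hold for the loss $\mathbf 1_{h(x)=y}$, $y\in\{0,\dots,n\}$, with accuracy and failure probability $\varepsilon^2/n$. Then a bandit algorithm with the same overhead has expected total cost at most $\alpha\inf_{f\in\mathcal F}\mathbb E\sum_t\gamma_t(f(x_t))+14\varepsilon T$.*

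*Proof.* With probability $1-\varepsilon$, play $h_t(x_t)$ and set $y_t=0$. Otherwise play a uniform action $a$; set $y_t=a$ with probability $\gamma_t(a)$, and $y_t=0$ otherwise. Every policy $h$ then has conditional expected loss $(\varepsilon/n)\gamma_t(h(x_t))$. Take expectations in Theorem 1.2, which gives additive error $13\varepsilon^2T/n$. Multiply by $n/\varepsilon$ and add the exploration cost $\varepsilon T$. □

## 6 CONCLUSION

When inputs are independent or smoothed, an adaptive label adversary does not change which approximation ratios are achievable in polynomial time. Batch guarantees transfer to the online setting with their ratio and properness intact. In particular, arbitrarily biased ReLUs admit a proper online PTAS under Gaussian inputs.

The polynomials in our reductions are large, and we have not optimized them. It remains open whether an approximate batch learner can also yield an additive term near $\sqrt T$. Theorem 1.1 relies on two moments determining the loss of a mixture. For multiclass prediction, the corresponding number of cells grows exponentially with the number of classes. Theorem 1.2 avoids this growth but needs a learner for all smooth marginals. A polynomial multiclass reduction from a learner for a single marginal would close that gap.

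## AI USE STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been checked by a human or a proof assistant.

## REPRODUCIBILITY STATEMENT

Sections 4–5 and Appendices A–C contain all proofs. The batch theorem of Anonymous (2027) is used only for Theorem 1.3 and is stated in Appendix B.

## A PROOFS OF THE SAMPLING LEMMAS

### A.1 Proof of Lemma 3.1

Put $B=\max\{1,\log|\mathcal L|\}$ and $\tau_0=\tau/5$. First fix one test $\chi$. For a labeling in $\mathcal L^N$, average $\chi$ over all ordered $M$-tuples of distinct sample indices. Let $U(\omega)$ be the largest such average. Independent uniform indices collide with probability at most $M^2/N$. Without a collision, randomized labels give a convex combination of these averages. Hence

$$\widehat V(\chi)\le U(\omega)+M^2/N.\tag{13}$$

**The expectation of $U$.** Attach a maximizing labeling and permute the sample uniformly. This gives an exchangeable sequence $Z_1,\dots,Z_N$ whose $\Omega$-components, again denoted $\omega_i$, are independent with law $\nu$. Any $M$ distinct terms give $\chi$ expectation $\mathbb EU$.

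Let $R_0=\nu\times\mathrm{Unif}(\mathcal L)$ and define

$$d_i=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_{i+1}\mid Z_{\le i})\,\big\|\,R_0\big),\qquad0\le i<N.$$

Exchangeability and convexity of relative entropy show that $d_i$ is nondecreasing. The whole sequence has density at most $|\mathcal L|^N$ with respect to $R_0^N$. The chain rule gives $\sum_id_i\le NB$, and so $d_i\le2B$ for $i\le N/2$.

Let $r=\lceil MB/\tau_0^2\rceil$ and assume $N\ge rM^2B/\tau_0^2$; in particular, $rM\le N/2$. Some $n\in\{0,M,\dots,(r-1)M\}$ satisfies $d_{n+M}-d_n\le2B/r$. Let $P$ be the conditional law of $Z_{n+1}$ given $Z_{\le n}$. Every later term has the same conditional law, so

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_{n+1},\dots,Z_{n+M}\mid Z_{\le n})\,\big\|\,P^M\big)=\sum_{i=n}^{n+M-1}(d_i-d_n)\le\frac{2MB}r\le2\tau_0^2.\tag{14}$$

The points $\omega_{n+1},\dots,\omega_N$ are independent of one another and of $\omega_{\le n}$. Their mutual information with $Z_{\le n}$ is therefore at most the entropy of $n$ labels. By independence and exchangeability,

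$$(N-n)\,\mathrm I(\omega_{n+1};Z_{\le n})\le\mathrm I(\omega_{>n};Z_{\le n})\le nB.$$

Let $D$ have marginal $\nu$ and the same conditional label law as $P$. Then

$$\mathbb E\,\mathrm{KL}(P^M\|D^M)=M\,\mathrm I(\omega_{n+1};Z_{\le n})\le2rM^2B/N\le2\tau_0^2.\tag{15}$$

Every realization of $D$ is admissible in the definition of $V$. Pinsker's inequality and Jensen's inequality, applied to (14) and (15), give $\mathbb EU\le V(\chi)+2\tau_0$.

**Uniformity.** Changing one sample point changes $U$ by at most $M/N$. By McDiarmid's inequality,

$$\mathbb P\big(U>V(\chi)+3\tau_0\big)\le\exp(-2\tau_0^2N/M^2).\tag{16}$$

Now fix $\kappa$ and a tuple $J$ of $k$ indices, and put $u=\omega_J$. Replace the points indexed by $J$ with fresh ones. Conditionally on $u$, the new sample is independent with law $\nu$, so (16) applies to $\chi_{u,\kappa}$. The replacement changes $U$ by at most $kM/N$.

Take $N\ge(kM+M^2)/\tau_0$ and use (13). A union bound shows that the lemma fails with probability at most $N^k|\mathcal C|\exp(-2\tau_0^2N/M^2)$. This is at most $\delta$ for all $N$ above a polynomial of the stated form. □

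### A.2 Proof of Lemma 3.2

**Compressed functions.** Draw the random seeds of all runs of the batch learner in advance, independently of the sample. Given these seeds, an output is determined by $m$ sample points and $m$ labels. Compressed functions therefore belong to a family of the form in Lemma 3.1, with $k$ and $\log|\mathcal C|$ bounded by $\mathrm{poly}(m,Q,\log|\mathcal Y|,\log(1/\delta))$. Apply that lemma with $M=1$ to each such $g$ and to $1-g$. This proves the first claim with failure probability $\delta/8$.

**A validation experiment.** On $m+m'$ independent examples from a distribution $D'$, run the learner on the first $m$, using a fresh seed. Let $\widehat R$ denote empirical risk on the rest. Raise an *alarm* if

$$\widehat R(h)>\alpha\inf_{f\in\mathcal F}\widehat R(f)+2\varepsilon.$$

If the learner works for the marginal of $D'$, the alarm probability is at most $1/3+0.01<0.35$. For any $D'$, accurate validation together with no alarm implies

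$$R_{D'}(h)\le\alpha\inf_{f\in\mathcal F}R_{D'}(f)+3\varepsilon.\tag{17}$$

**The tests.** Let $M=\lceil C(m+m')/\pi\rceil$ for a large absolute constant $C$. A test receives $M$ labeled points and filters them.

- For type (a), take $\mathcal L=\mathcal Y$ and retain each point $\omega$ independently with probability $g(\omega)$.
- For type (b), take $\mathcal L=\mathcal Y\cup\{\bot\}$ and retain the points not labeled $\bot$.

If at least $\pi M/2$ points are retained, run the experiment on the first $m+m'$ of them. Let $\chi$ be the probability of an alarm. For independent points with retention probability $p$ and retained law $D'$,

$$\mathbb E\chi=\mathbb P\big(\mathrm{Bin}(M,p)\ge\pi M/2\big)\cdot\mathbb P_{D'}(\text{alarm}).\tag{18}$$

The first factor is at most $0.01$ when $p\le\pi/4$, and at least $0.99$ when $p\ge\pi$.

Suppose the points have marginal $\nu$. For type (a), the retained inputs have law exactly $\mu$, because $\mathbb E_\nu[g\mid x]$ is constant. For type (b), either $p\le\pi/4$ or the retained inputs have density at most $4/\pi$. Thus $V(\chi)\le0.35$ in both cases. Lemma 3.1 gives $\widehat V(\chi)\le0.36$ for all these tests. It also gives sample mean at least $\pi$ for every $g$ of type (a). Allow failure probability $\delta/8$ for these statements together.

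**The actual calls.** For a call of type (a), give past rounds their true labels and label the other sample points arbitrarily. For type (b), give round $t$ its true label with probability $g_t$, and use $\bot$ in all other cases. Either way, the retention probability is at least $\pi$ and the retained law is $\widehat D_g$. By (18), the alarm probability under $\widehat D_g$ is at most $0.36/0.99$. Hence one run satisfies (17) for $\widehat D_g$ with probability at least $1/2$.

Whether this last probability bound holds is determined before the call begins, and the call uses fresh draws and unused seeds. The probability that the bound holds but every repetition fails is therefore at most $\delta/(4Q)$. Fit returns the best repetition, and (17) for $\widehat D_g$ is exactly (4). A union bound over calls completes the proof. □

## B THE ONLINE RELU SCHEME

We use Theorem 1.1 of Anonymous (2027). Suppose $X\sim\mathcal N(0,I_d)$, $\mathbb EY^2\le1$, and $0<\eta,e\le1$. That theorem gives a statistical query algorithm returning a ReLU with $\|w\|\le W$ and risk at most $(1+\eta)R_*+e$, where $R_*=\inf_{f\in\mathcal F}R(f)$. Its query count, inverse tolerance, and arithmetic cost are $\mathrm{poly}_\eta(d,W,1/e)$. Answering its bounded queries with fresh samples gives success probability $2/3$ at polynomial cost.

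*Proof of Theorem 1.3.* We clip predictions inside the reduction to make the loss bounded. Set $e=\varepsilon/50$ and

$$r_T=\sqrt d+\sqrt{2\log(2T/\delta)},\qquad H=6+Wr_T+11W^2/\sqrt e,\qquad\overline f=\min\{f,H\}.$$

For labels in $[-1,1]$, clipping never increases the loss.

**A learner for the clipped class.** On success, the batch output $h$ has risk at most $3$. Its bias then satisfies $b\le\mathbb Eh\le1+\sqrt3<3$. Replace any output with $b>3$ by zero.

We claim that $R_*\le R(\overline f)+e$ for every $f\in\mathcal F$. If the bias of $f$ exceeds $H/2$, then $\overline f\ge3$ with probability at least $1/2$, so $R(\overline f)\ge2>R_*$. Otherwise $f\le H/2+W|Z|$ for a standard Gaussian $Z$. On the event $f>H$, we have $W|Z|>H/2\ge3$ and $|f-Y|\le3W|Z|$. Therefore

$$R(f)-R(\overline f)\le9W^2\,\mathbb E\big[Z^2\mathbf 1_{W|Z|>H/2}\big]\le108W^4/H^2\le e.$$

This proves the claim. Returning $\overline h$ thus gives a proper $(1+\eta,3e)$-learner for the clipped class.

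The clipped loss class has pseudo-dimension $O(d)$. Indeed, for fixed $y$ and $s$, the condition $(\overline f(x)-y)^2>s$ is a union of at most two threshold conditions on $w^Tx+b$.

**The reduction.** Round labels to a grid in $[-1,1]$ with error at most $e/(H+1)$. This changes each clipped loss by at most $2e$. Map $[-1,H]$ affinely onto $[0,1]$. Apply Theorem 1.1 with $h_0$ the zero ReLU, $\alpha=1+\eta$, accuracy $3e/(H+1)^2$, and failure probability $\delta/2$. Since $H$ depends on $T$ only through $\sqrt{\log T}$, the condition on $T$ holds above a polynomial of the stated form. Undoing the scaling and rounding gives

$$\sum_t(y_t-\overline h_t(x_t))^2\le(1+\eta)\inf_{f\in\mathcal F}\sum_t(y_t-\overline f(x_t))^2+42eT\le(1+\eta)\mathrm{OPT}_T+\varepsilon T.$$

The algorithm plays the unclipped ReLUs $h_t$. With probability at least $1-\delta/2$, all inputs satisfy $\|x_t\|\le r_T$. On this event $h_t(x_t)\le3+Wr_T<H$, so $h_t(x_t)=\overline h_t(x_t)$ in every round. □

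## C WHY TIME WEIGHTS DO NOT SUFFICE

*Proof of Proposition 4.2.* An input consists of the following independent parts:

- a uniform level $l\in\{0,\dots,L-1\}$;
- a switch that is on with probability $\theta=L/(2L+1)$;
- fair bits $f$ and $\zeta_\emptyset$, and a fair bit $\zeta_J$ for each dyadic interval $J\subset(0,2^L]$.

If the switch is off, set $y_j=f$. Otherwise set $y_j=\zeta_J$, where $J$ is the dyadic interval of length $2^l$ containing $j$. Thus $f$ has error $\theta/2$ on every $y_j$.

The binary expansion of $k$ partitions $(0,k]$ into dyadic intervals of distinct lengths. If one of them, $J$, has length $2^l$, set $h_k=\zeta_J$. Otherwise set $h_k=\zeta_\emptyset$.

For $j\le k$, exactly one interval of this partition contains $j$. Hence $h_k$ and $y_j$ read the same bit with probability $\theta/L$, and independent bits otherwise. The error of $h_k$ on $y_j$ is $1/2-\theta/(2L)=\theta$, which proves the first claim.

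The functions $h_1,\dots,h_{k-1}$ read neither $f$ nor the bit of an interval containing $k$. Thus $y_k$ is a fair bit independent of them. Any function of them has error $1/2=\theta+1/(4L+2)$. □
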